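# Bounded-Degree Witnesses for the Feedback Vertex Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *feedback vertex number* $\mu(G)$ of an undirected, unweighted graph $G$ is the smallest number of vertices that meet all its cycles. We ask how much of this number can be witnessed by a single subgraph of maximum degree at most $d$. Let $r_d$ be the smallest constant such that every graph $G$ has such a subgraph $H$ with $\mu(G)\le r_d\,\mu(H)$. The Erdős–Pósa examples give $r_2=\infty$, and the 2-3-subgraphs of Bar-Yehuda, Geiger, Naor and Roth implicitly give $r_3\le 4$. It is shown that $r_3=4$, that $2+1/(d-2)\le r_d\le 2+2/(d-2)$ for every $d\ge3$, and that

$$r_d=2+\frac{1+o(1)}{d}\qquad\text{as } d\to\infty .$$

The coefficient of $1/d$ comes from the threshold for a giant component in a random graph.

The factor 2 persists far beyond bounded degree. For every fixed $\varepsilon>0$ there are arbitrarily large $n$-vertex graphs in which a subgraph needs $n^{1+\Omega(1/\log\log n)}$ edges to witness $\mu(G)$ within a factor of $2-\varepsilon$.

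## 1 Introduction

Let $G$ be a finite undirected graph, possibly with parallel edges and self-loops. A set $F\subseteq V(G)$ is a *feedback vertex set* if $G-F$ is a forest, and $\mu(G)$ denotes the smallest size of such a set. Every subgraph $H$ of $G$ is a *witness* for the inequality $\mu(G)\ge\mu(H)$. Writing $\Delta(H)$ for the maximum degree of $H$, define

$$\mu_d(G)=\max\{\mu(H): H\subseteq G,\ \Delta(H)\le d\},\qquad r_d=\sup_G\frac{\mu(G)}{\mu_d(G)},$$

where $d\ge2$ and the supremum is over all graphs that are not forests. We call $r_d$ the *witness ratio* of degree $d$. An analysis of an approximation algorithm that compares the output with a witness of degree at most $d$ cannot establish a performance ratio below $r_d$.

The number $\mu_2(G)$ is the largest number of vertex-disjoint cycles in $G$. Erdős and Pósa [EP65] showed that it can fall short of $\mu(G)$ by a logarithmic factor, so $r_2=\infty$. Bar-Yehuda, Geiger, Naor and Roth [BaGNR98], building on Simonovits [Si67] and Voss [Vo68], obtained the first constant performance ratio by passing to a maximal subgraph whose degrees are 2 and 3. The bound $r_3\le4$ is implicit in their analysis. Thus one additional unit of degree turns an unbounded ratio into a constant. It is natural to ask whether a better subgraph of degree 3 exists, and what further units of degree are worth. In particular, does $r_d$ tend to 1?

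A performance ratio of 2 was later achieved in [BeG96, BaBF99]. The lower bounds behind those algorithms are weighted combinations of subgraphs of unrestricted degree, and do not supply a witness in our sense. Degree reduction has also been studied for related problems. Chekuri and Chuzhoy [CC15] preserve treewidth with degree 3, up to a polylogarithmic factor. Assadi et al. [ABBMS19] recover a constant-factor vertex cover from a subgraph of bounded degree. Reductions to bounded degree that lose only a factor of $1+\varepsilon$ are known for vertex cover and other hitting problems in sparse graph classes [So18, DLPSXZ23]. We know of no earlier study of $r_d$, and of no upper bound below 4 for any $d$.

In Section 2 we extend the maximal-subgraph argument of [BaGNR98] and obtain $r_d\le 2+2/(d-2)$ for all $d\ge3$.

In Section 3 we prove that $r_d\ge2+1/(d-2)$ for all $d\ge 3$ and that $r_3=4$. Hence $r_d$ tends to 2, and no choice of a subgraph of degree 3 improves the factor 4. We also show that, for each fixed $\varepsilon>0$, a ratio of $2-\varepsilon$ may require a witness with $n^{1+\Omega(1/\log\log n)}$ edges, whatever its degrees.

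Section 4 contains the main result, which says that the lower bound has the correct second term:

$$r_d=2+\frac{1+o(1)}{d}\qquad (d\to\infty).$$

The argument of Section 2 allows the forest left in the witness to have average degree close to 2. In a suitable random witness, the relevant forests have average degree at most $1+o(1)$, because a supercritical random graph has many cycles. An arbitrary graph need not admit such a random witness. We therefore prove a structure result: a graph with $\mu(G)\ge2\mu_d(G)$ contains a subdivision of an almost regular graph, of degree much larger than $d$, on about $\mu(G)$ vertices. The witness is random on this part and is completed deterministically elsewhere.

## 2 Maximal 2-d-Subgraphs

Throughout, $d\ge3$. Cycles are simple, and a self-loop or a pair of parallel edges counts as a cycle. The degree of $v$ in $H$ is denoted by $\Delta_H(v)$. A self-loop contributes 2 to it, and $\Delta_H(v)=0$ if $v\notin V(H)$. A *branchpoint* is a vertex of degree at least 3. The *cyclomatic number* $\operatorname{cyc}(H)$ is the least number of edges whose removal makes $H$ a forest.

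A *2-d-subgraph* of $G$ is a subgraph, possibly empty, all of whose vertices have degree between 2 and $d$. It is *maximal* if no other 2-d-subgraph contains it. The first lemma is the counting argument of Voss [Vo68], and the second adapts Lemmas 1 and 2 of [BaGNR98].

**Lemma 1** *If $H-F$ is a forest, then*
$$\sum_{v\in V(H)\setminus F}(\Delta_H(v)-2)\ \le\ \sum_{v\in F}\Delta_H(v).$$

**Proof.** The set $A=V(H)\setminus F$ spans at most $|A|$ edges. Hence the left side is at most the number of edges between $A$ and $F$. □

**Lemma 2** *Let $H$ be a maximal 2-d-subgraph of $G$, and let $Y$ be its set of vertices of degree $d$. Then $H$ has a feedback vertex set $F$ such that $|F|\le\mu_d(G)$ and $F\cup Y$ is a feedback vertex set of $G$.*

**Proof.** Let $\Gamma$ be a cycle of $G-Y$ that is not contained in $H$. If $\Gamma$ avoided $H$, we could add it to $H$. If it met $H$ in two or more vertices, then some segment between consecutive such vertices would not be an edge of $H$, and we could add that segment. So $\Gamma$ meets $H$ in exactly one vertex.

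Let $X$ be the set of vertices that arise in this way, and choose a corresponding cycle $\Gamma_v$ for each $v\in X$. These cycles are pairwise disjoint. Otherwise, two vertices of $X$ would be joined by a path with a nonempty interior outside $H$, and we could add this path because $X\cap Y=\emptyset$.

Let $H'$ be the disjoint union of $H-X$ and the cycles $\Gamma_v$. Let $F$ consist of $X$ and a minimum feedback vertex set of $H-X$. Then $\Delta(H')\le d$ and $|F|=\mu(H')\le\mu_d(G)$. Every cycle of $G-Y$ lies in $H$ or meets $X$, so it meets $F$. □

**Theorem 3** *For every $d\ge3$, $\ r_d\le2+2/(d-2)$.*

**Proof.** Take $H,F,Y$ as in Lemma 2. Lemma 1 gives $(d-2)|Y\setminus F|\le d|F|$. Therefore
$$\mu(G)\le|F|+|Y\setminus F|\le\Bigl(1+\frac d{d-2}\Bigr)\mu_d(G).\qquad\square$$

## 3 Lower Bounds on the Witness Ratio

The graphs in this section have no large independent set, so their feedback vertex sets contain almost all vertices. Each of them also carries a random set of about half the vertices that contains any given edge with small probability. A sparse subgraph has too few edges to rule out all the values of this random set.

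### 3.1 Graphs of large girth

The first construction is a sparse random version of the noisy hypercube. Related graphs are familiar from the work of Frankl and Rödl [FR87]. We use the blowing-up argument of [AGK76] and Erdős's deletion method [Er59].

Let $\pi$ be a symmetric probability distribution on $\{0,1\}^2$ with positive rational entries. Put $p=\pi(1,0)+\pi(1,1)$ and $\kappa=\pi(1,1)/p$.

**Lemma 4** *For every $\varepsilon\in(0,1)$ and every integer $\ell\ge3$ there are a simple graph $G$, on $n\ge 1$ vertices, and a random set $A\subseteq V(G)$ such that:*

*(a) $G$ has no cycle of length at most $\ell$, and $\mu(G)\ge(1-\varepsilon)n$;*

*(b) $\mathbb E|A|\ge(p-\varepsilon)n$;*

*(c) each path of $G$ with $\ell$ edges lies inside $A$ with probability at most $2\kappa^\ell$.*

**Proof.** Let $m$ be large, let $\Omega=\{0,1\}^m$, let $\Pi=\pi^{\otimes m}$ be the product distribution on $\Omega\times\Omega$, and let $\nu$ be its marginal.

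Suppose $I\subseteq\Omega$ and $\nu(I)\ge\varepsilon/8$. By the bounded-differences inequality, there is an integer $t=O_\varepsilon(\sqrt m)$ such that the set $I'$ of points within Hamming distance $t$ of $I$ has $\nu(I')\ge1-\varepsilon/16$. So $\Pi(I'\times I)\ge\varepsilon/16$. Map each point of $I'$ to a nearest point of $I$. Each image has at most $(m+1)^t$ preimages. Changing one bit multiplies the probability of a pair by at least $b$, the smallest entry of $\pi$. Hence
$$\Pi(I\times I)\ \ge\ c_m:=\frac{\varepsilon}{16}\Bigl(\frac b{m+1}\Bigr)^t=e^{-O(\sqrt m\log m)} .$$
Put $D=\exp(m^{2/3})$, and fix $m$ so large that
$$(\varepsilon/8)^2Dc_m\ge4\qquad\text{and}\qquad D^\ell\exp(-2\kappa^{2\ell}m)\le\varepsilon/16 .$$

Take $N$ vertices, where $N$ is large and all numbers $N\nu(\sigma)$ are integers. Give the label $\sigma\in\Omega$ to $N\nu(\sigma)$ of them. Join each pair of vertices independently, with probability $D\,\Pi(\sigma,\tau)/(N\nu(\sigma)\nu(\tau))$ if their labels are $\sigma$ and $\tau$.

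Let $J$ be a set of at least $\varepsilon N/4$ vertices. The labels of which $J$ contains at least an $\varepsilon/8$ fraction form a set of $\nu$-measure at least $\varepsilon/8$. The expected number of edges in $J$ is therefore at least $\frac12(\varepsilon/8)^2Dc_mN-O(1)\ge N$, and $J$ is independent with probability at most $e^{-N}$. With probability tending to 1, no such $J$ is independent.

Call a path with $\ell$ edges *bad* if its labels are all equal to 1 in more than $2\kappa^\ell m$ coordinates. The expected number of paths with label sequence $\sigma_0,\dots,\sigma_\ell$ is at most
$$ND^\ell\cdot\nu(\sigma_0)\prod_{j=1}^{\ell}\frac{\Pi(\sigma_{j-1},\sigma_j)}{\nu(\sigma_{j-1})} .$$
The factor after $ND^\ell$ is the law of a Markov chain with independent coordinates. Each coordinate is constantly 1 with probability $p\kappa^\ell$. By Hoeffding's inequality, the expected number of bad paths is at most $\varepsilon N/16$. The expected number of cycles of length at most $\ell$ is $O(1)$ as $N\to\infty$.

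Consequently, some outcome has no independent set of size at least $\varepsilon N/4$, and has at most $\varepsilon N/4$ bad paths and short cycles in total. Delete one vertex from each of these to obtain $G$. Then $n\ge N/2$. A forest is bipartite, so an induced forest of $G$ has at most $\varepsilon N/2\le\varepsilon n$ vertices. This proves (a).

Choose a coordinate uniformly at random, and let $A$ be the set of vertices of $G$ whose label is 1 there. Then $\mathbb E|A|\ge(p-\varepsilon/4)N$, which gives (b). Property (c) holds because $G$ has no bad path. □

**Theorem 5** *For every $d\ge3$, $\ r_d\ge2+1/(d-2)$.*

**Proof.** Set $\pi(0,1)=\pi(1,0)=(d-2)/(2d-3)$. Take $\pi(1,1)$ rational and slightly smaller than $1/(2d-3)$, and give the remaining mass to $(0,0)$. Then $\kappa<1/(d-1)$, and $1-p$ is arbitrarily close to $(d-2)/(2d-3)$.

Given $\varepsilon$, choose $\ell$ with $2d(d-1)^{\ell-1}\kappa^\ell\le\varepsilon$ and apply Lemma 4. Let $H\subseteq G$ have $\Delta(H)\le d$. It has at most $nd(d-1)^{\ell-1}$ paths with $\ell$ edges, and every cycle of $H$ contains such a path. We obtain a feedback vertex set of $H$ by taking the vertices outside $A$ and one vertex from each such path inside $A$. Its expected size is at most $(1-p+2\varepsilon)n$. Thus $r_d\ge(1-\varepsilon)/(1-p+2\varepsilon)$, and in the limit $r_d\ge(2d-3)/(d-2)$. □

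**Proposition 6** $r_3=4$.

**Proof.** Take $G$ from Lemma 4, for any admissible $\pi$, and let $H\subseteq G$ have $\Delta(H)\le3$. At most $n/\ell$ components of $H$ contain a cycle, so $\operatorname{cyc}(H)\le n/2+n/\ell$.

If two distinct cycles of $H$ intersect, then they share an edge, and $H$ contains two vertices joined by three internally disjoint paths. Deleting one of these two vertices lowers the cyclomatic number by exactly 2. Repeat this until all remaining cycles are disjoint, and then delete one vertex from each. This gives
$$\mu(H)\le\operatorname{cyc}(H)/2+n/\ell\le n/4+2n/\ell.$$
Letting $\varepsilon\to0$ and $\ell\to\infty$ yields $r_3\ge4$. Theorem 3 gives equality. □

### 3.2 Witnesses of unbounded degree

The second construction is a discrete Borsuk graph, of the kind used by Bollobás and Erdős [BE76].

**Theorem 7** *For every $\varepsilon\in(0,1/2)$ there is $\gamma>0$ for which there exist arbitrarily large simple $n$-vertex graphs $G$ with $\mu(G)\ge(1-\varepsilon)n$ and the following property. Every subgraph with at most $n^{1+\gamma/\ln\ln n}$ edges has a vertex cover, and hence a feedback vertex set, of size at most $(1/2+\varepsilon)n$.*

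**Proof.** Let $m$ be large and $q=\lceil\sqrt m\,\rceil$. Divide $[-1,1]^m$ into $n=q^m$ congruent cubes, and take their centers as vertices. Each point of a small cube is within Euclidean distance 1 of its center. Put $t=2+\sqrt{8\ln(4/\varepsilon)}$, and join distinct vertices $u,v$ when $\|u+v\|\le t$. By the law of large numbers, the set $V'$ of vertices with $\|u\|\ge\sqrt m/2$ has size $(1-o(1))n$ as $m\to\infty$.

The standard Gaussian measure satisfies $\Pr(S)\Pr(T)\le\exp(-\operatorname{dist}(S,T)^2/4)$ for measurable sets $S,T$ [Ma91]. The uniform measure on $[-1,1]^m$ is its image under the 1-Lipschitz map that applies $2\Phi-1$ to each coordinate, where $\Phi$ is the normal distribution function. So the uniform measure satisfies the same inequality.

Let $I\subseteq V'$ have size at least $\varepsilon n/4$. Apply the inequality to the union of its cubes and to the reflection of that union in the origin. We find $u,v\in I$ with $\|u+v\|\le t$. They are distinct, since $\|2u\|\ge\sqrt m>t$. Thus independent sets have size at most $\varepsilon n/2$, and $\mu(G)\ge(1-\varepsilon)n$.

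Let $g$ be a standard Gaussian vector, and let $A=\{u:\langle g,u\rangle\ge\varepsilon\sqrt m/2\}$. Each vertex of $V'$ belongs to $A$ with probability at least $1-\Phi(\varepsilon)\ge1/2-2\varepsilon/5$. If an edge $uv$ lies inside $A$, then $\langle g,u+v\rangle\ge\varepsilon\sqrt m$. This has probability at most $\exp(-\varepsilon^2m/(2t^2))$.

Now let $H$ have at most $(\varepsilon n/2)\exp(\varepsilon^2m/(2t^2))$ edges. The vertices outside $A$, with one end of each edge of $H$ inside $A$, cover all edges of $H$. For large $m$ their expected number is at most $(1/2+\varepsilon)n$. Since $m\sim2\ln n/\ln\ln n$, the theorem follows. □

## 4 The Witness Ratio for Large Degree

In this section $d\to\infty$. Constants in $O(\cdot)$ are absolute, and each $o(1)$ is bounded by a function of $d$ alone that tends to zero. Set
$$h=\lceil d^{2/3}\rceil,\qquad d_1=d-3h,\qquad K=\lceil d^{1/10}\rceil,\qquad D=Kd_1 .$$

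A *weighting* of a loopless graph assigns a number $x_e\in[0,1]$ to each edge. We write $x_{vw}$ for the total weight of the edges between $v$ and $w$, and $x(v)$ for the total weight at $v$. For a vertex set $A$, put $x(A)=\sum_{v\in A}x(v)$, and let $x[A]$ be the total weight of the edges inside $A$. If $F$ is the complement of $A$, then
$$x(A)\ \le\ x(F)+2x[A]. \tag{1}$$
An *$x$-random subgraph* contains all vertices, and contains each edge $e$ independently with probability $x_e$.

We also use a simple observation. If all but $s$ vertices of a subgraph $H\subseteq G$ have degree at most $d$ in $H$, then deleting those $s$ vertices shows that
$$\mu(H)\le\mu_d(G)+s. \tag{2}$$

### 4.1 Random subgraphs

**Lemma 8** *Let $x$ be a weighting of a graph with $n\ge d$ vertices, with $x(v)\le d_1$ for all $v$. With probability $1-o(1)$, the $x$-random subgraph $R$ satisfies:*

*(a) at most $n/d^2$ vertices have $\Delta_R(v)>x(v)+h$;*

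*(b) every set $A$ that spans at most $4n$ edges of $R$ has $x[A]\le8n$.*

**Proof.** By Bernstein's inequality, a given vertex has $\Delta_R(v)>x(v)+h$ with probability $\exp(-\Omega(d^{1/3}))$. Markov's inequality gives (a). By Chernoff's inequality, a given set with $x[A]>8n$ spans at most $4n$ edges with probability at most $e^{-n}$. There are $2^n$ sets, and (b) follows. □

The next lemma supplies the sharp constant. For equal edge probabilities, a linear cyclomatic number in the supercritical range was proved by Krivelevich and Samotij [KS14] under a minimum-degree assumption. It was proved in expectation under an average-degree assumption in [LC26]; see also [Ne15]. We need unequal probabilities and give a separate proof. Its random marks are the "ghost field" of percolation theory [AB87].

**Lemma 9** *For every $\varepsilon\in(0,1]$ there are $\delta,c>0$ with the following property. Let $x$ be a weighting of an $n$-vertex graph, of total weight at least $(1+\varepsilon)n/2$, with $x_{vw}\le\delta$ for all $v,w$. Then the $x$-random subgraph $R$ satisfies*
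$$\Pr(\operatorname{cyc}(R)\le cn)\le e^{-cn}.$$

**Proof.** The cyclomatic number is monotone, so we may scale $x$ down until its total weight is exactly $(1+\varepsilon)n/2\le n$. Put
$$s=\varepsilon^3/400,\qquad\beta=\varepsilon/12,\qquad\delta=\beta s^4,\qquad y=(1-\varepsilon/4)x .$$
Then $\sum_vy(v)\ge(1+\varepsilon/2)n$. Let $R'\subseteq R$ be a $y$-random subgraph, coupled with $R$ independently on each edge. Mark each vertex independently with probability $s$. A vertex is *alive* in a graph if its component contains a marked vertex, and *dead* otherwise. Let $\rho_w$ be the probability that $w$ is alive in $R'$. For $v\ne w$, let $\rho_w^v$ be the probability that $w$ is alive in $R'-v$. Both are at least $s$.

*Step 1: deleting vertices has a small effect.* Let $C$ be the component of $w$ in $R'-B$, for a fixed set $B\not\ni w$. Then
$$\mathbb E\bigl[\,|C|\cdot\mathbf 1(C\text{ has no mark})\bigr]\le\max_j\,j(1-s)^j\le1/s. \tag{3}$$
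Let $B_0\subseteq B$. If $w$ is dead in $R'-B$ but alive in $R'-B_0$, then $C$ has no mark and has an edge to $B\setminus B_0$. By (3),
$$\Pr(w\text{ dead in }R'-B)\le\Pr(w\text{ dead in }R'-B_0)+\delta|B\setminus B_0|/s. \tag{4}$$
In particular, $\rho_w^v\ge\rho_w-\delta/s\ge(1-\beta)\rho_w$.

*Step 2: a second moment bound.* Fix $v$. Let $X$ count the edges $vw$ of $R'$ for which $w$ is alive in $R'-v$. Its mean is
$$t_v=\sum_wy_{vw}\rho_w^v\ \ge\ s\,y(v).$$
For $w,w'\ne v$, let $\operatorname{Cov}(w,w')$ be the covariance of the events that $w$ and $w'$ are alive in $R'-v$. It equals the covariance of the complementary events.

Condition on the component $C$ of $w$ in $R'-v$, and on its having no mark. If $w'\notin C$, then $w'$ is dead in $R'-v$ exactly when it is dead in $R'-v-C$. The edges and marks of the latter graph are unaffected by the conditioning. So (4) and (3) give
$$\operatorname{Cov}(w,w')\le\Pr(C\text{ has no mark and }w'\in C)+\delta/s^2 .$$
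Multiply by $y_{vw}y_{vw'}$ and sum. Using (3) again, and $y_{vw'}\le\delta$, we get
$$\mathbb EX^2\le t_v+t_v^2+\frac{\delta\,y(v)}s+\frac{\delta\,y(v)^2}{s^2}\le(1+\beta)(t_v+t_v^2).$$
The Cauchy–Schwarz inequality now gives
$$\rho_v\ge\Pr(X>0)\ge\frac{t_v}{(1+\beta)(1+t_v)}. \tag{5}$$

*Step 3: averaging.* By (5), Step 1, and the inequality $a+1/a\ge2$,
$$(1+\beta)\sum_v(1+t_v)\ge\sum_v\frac{t_v}{\rho_v}\ge(1-\beta)\sum_{v,w}y_{vw}\frac{\rho_w}{\rho_v}\ge(1-\beta)(1+\varepsilon/2)n .$$
Hence the average of the $t_v$ is at least $\varepsilon/2-3\beta=\varepsilon/4$. The function $t^2/(1+t)$ is increasing and convex for $t\ge0$, so (5) gives
$$\sum_v\rho_vt_v\ge\frac{\varepsilon^2n}{20(1+\beta)} .$$

*Step 4: the remaining edges create cycles.* Let $Q$ count the edges of $R$ outside $R'$ whose two ends are alive in $R'$. An edge $e=vw$ belongs to $R$ but not to $R'$ with probability $\varepsilon x_e/4$. Independently of this, both ends are alive in $R'-e$ with probability at least $\rho_v^w\rho_w^v$, by Harris's inequality. Therefore
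$$\mathbb EQ\ge\frac\varepsilon8(1-\beta)\sum_v\rho_vt_v\ge\frac{\varepsilon^3n}{200}=2sn .$$
Add a new vertex adjacent to all marked vertices. All alive vertices of $R'$ then lie in one component, so each edge counted by $Q$ raises the cyclomatic number by one. Removing the new vertex lowers it by at most the number of marks. Thus $\mathbb E\operatorname{cyc}(R)\ge\mathbb EQ-sn\ge sn$.

*Step 5: concentration.* Expose the edges of $R$ one at a time. Each increment of the Doob martingale of $\operatorname{cyc}(R)$ has the form $a(\xi_e-x_e)$, where $\xi_e$ is the indicator of $e$ and $a\in[0,1]$ depends only on earlier edges. For $0\le\theta\le1$, the conditional expectation of $\exp(-\theta a(\xi_e-x_e))$ is at most $\exp(\theta^2x_e)$. Hence
$$\Pr(\operatorname{cyc}(R)\le sn/2)\le\exp(-\theta sn/2+\theta^2n).$$
Take $\theta=s/4$ and $c=s^2/16$. □

### 4.2 Graphs with ratio at least 2

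In this subsection $G$ is a graph with
$$k=\mu_d(G)\ge d\qquad\text{and}\qquad\mu(G)\ge2k. \tag{6}$$
Subdividing edges does not change the feedback vertex number. So if $G$ contains a subdivision of $N$, then $\mu_d(N)\le k$. We first reduce to a graph with $O(k)$ vertices.

**Lemma 10** *Under (6), $G$ contains a subdivision of a graph $N$ with at most $12k$ vertices and $\mu(N)\ge2k-O(k/d)$. The graph $N$ has at most one self-loop at each vertex and at most two edges between any two vertices.*

**Proof.** We claim that every 2-d-subgraph of $G$ has at most $4k$ branchpoints. It suffices to consider a maximal one. With $F,Y$ as in Lemma 2, we have $|F|\le k$ and $|Y\setminus F|\ge\mu(G)-|F|\ge k$. If there are $b$ branchpoints outside $F$, then Lemma 1 gives $b+(d-3)k\le dk$. So $b\le3k$, and the claim follows.

By Theorem 3, $G$ has a feedback vertex set $Z$ with $|Z|\le4k$. Run the following procedure. At every moment, $S$ is the union of $Z$ and the branchpoints of $H$, and $L=\{v:\Delta_H(v)>d-3\}\subseteq S$.

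> **Procedure AddClaws**
>
> $H\leftarrow$ the graph on $Z$ with no edges;
>
> **while** some component $T$ of $G-S$ has at least three edges to $S\setminus L$ **do**
>
> add to $H$ three such edges and the smallest subtree of $T$ containing their ends in $T$.

The components $T$ are trees, since $Z\subseteq S$. In the graph added in one step, one vertex of $T$ has degree 3 and the other vertices used in $T$ have degree 2. Thus each step enlarges $S$. We always have $\Delta(H)\le d$, and only vertices of $Z$ can have degree less than 2 in $H$.

Let $t$ be the final value of $|S\setminus Z|$. Repeatedly deleting vertices of degree at most 1 turns $H$ into a 2-d-subgraph. No such deletion decreases the number of branchpoints minus the number of vertices of degree 1. The claim therefore gives $t-|Z|\le4k$. So $t\le8k$ and $|S|\le12k$.

A vertex has degree at most 5 when it enters $S$. Each of the at most $t$ steps adds at most 3 to the total degree of the vertices already in $S$. Hence $(d-2)|L|\le8t$, and $|L|=O(k/d)$.

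At termination, each component of $G-S$ has at most two edges to $S\setminus L$. Form $N$ from $G[S\setminus L]$ by adding one edge, possibly a self-loop, for each component with exactly two such edges. Then $G$ contains a subdivision of $N$, and every cycle of $G-L$ lies in this subdivision. So $\mu(N)\ge\mu(G)-|L|$. Finally, discard self-loops beyond the first at each vertex and parallel edges beyond the second. This does not change the feedback vertex sets. □

**Lemma 11** *Under (6), $G$ contains a subdivision of a loopless graph $M$ with $n=(2+o(1))k$ vertices and $(1-o(1))Dn/2$ edges. Moreover, $\Delta(M)\le D$, and $M$ has at most two edges between any two vertices.*

**Proof.** Take $N$ from Lemma 10 and write $V=V(N)$. Then $k\le|V|\le12k$. Let $M_0$ be an edge-maximal loopless spanning subgraph of $N$ with $\Delta(M_0)\le D$, and let $Y$ be its set of vertices of degree $D$. Every edge of $N-Y$ other than a self-loop belongs to $M_0$.

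Give each edge of $M_0$ weight $1/K$. Then raise the weights one at a time, as far as the constraints $x_e\le1$ and $x(v)\le d_1$ permit. Let $Y'=\{v:x(v)=d_1\}$. We have $Y\subseteq Y'$, and every edge of $M_0-Y'$ has weight 1.

Fix an outcome of the $x$-random subgraph that satisfies Lemma 8. Add all self-loops of $N$ to it, and call the result $R_1$. Then $N-Y'\subseteq R_1$. Consequently, for every feedback vertex set $F$ of $R_1$, the set $F\cup Y'$ is a feedback vertex set of $N$. Together with Lemma 8(b) and (1), this gives
$$|Y'\setminus F|\ge2k-|F|-O(k/d),\qquad x[V\setminus F]=O(k),\qquad x(V\setminus F)\le x(F)+O(k). \tag{7}$$

By (2) and Lemma 8(a), $R_1$ has a feedback vertex set $F_1$ of size at most $k+O(k/d^2)$. Put $Z=F_1\cup Y'$. By (7),
$$|Y'\setminus F_1|\ge k-O(k/d)\qquad\text{and}\qquad d_1|Y'\setminus F_1|+x(V\setminus Z)\le d_1k+O(k).$$
Since also $|Z|\ge\mu(N)$, we obtain
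$$|Z|=2k+O(k/d),\qquad x(V\setminus Z)=O(k). \tag{8}$$

All weights are at least $1/K$, so only $O(Kk)$ edges of $M_0$ have an end outside $Z$. Add them all to $R_1$, and call the result $R_2$. The number of vertices that gain more than $h$ edges is $O(Kk/h)=O(k/\sqrt d)$. By (2), $R_2$ has a feedback vertex set $F_2$ of size at most $k+O(k/\sqrt d)$.

The estimates (7) apply to $F_2$ as well, and give
$$x(F_2)\ge d_1|Y'\setminus F_2|-O(k)\ge d_1\bigl(k-O(k/\sqrt d)\bigr).$$
By (8), $|F_2\cap Z|\ge k-O(k/\sqrt d)$. Hence $W=Z\cup F_2$ has size $2k+O(k/\sqrt d)$.

We show that $U=W\setminus(Y\cup F_2)$ is small. Let $I\subseteq U$ be independent in $M_0$. The set $I\cup(V\setminus W)$ avoids both $Y$ and $F_2$. Every edge of $N$ inside it is either a self-loop or an edge of $M_0$ with an end outside $Z$, and so belongs to $R_2$. Thus this set induces a forest in $N$, and
$$|I|\le|W|-\mu(N)=O(k/\sqrt d).$$
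By (7), $M_0-F_2$ has $O(Kk)$ edges. Turán's theorem then provides such a set $I$ with $|I|=\Omega(|U|^2/(Kk))$. Therefore $|U|^2=O(Kk^2/\sqrt d)$, and $|U|=o(k)$.

It follows that $|Y\setminus F_2|=|W|-|F_2|-|U|\ge(1-o(1))k$. The number of edges of $M_0$ between $Y\setminus F_2$ and $F_2$ is at least
$$D|Y\setminus F_2|-O(Kk)\ge(1-o(1))Dk.$$
The graph $M=M_0[W]$ has all the required properties. □

An error of $o(1)$ in the degrees of $M$ is too large for a computation at the scale $1/d$. We remove it from almost all vertices by reweighting the edges. For this we use the symmetric supply–demand theorem [FF62, Section II.2]. Consider a capacitated network with lower and upper bounds on the outflow of each source and on the inflow of each sink. Suppose one flow obeys the lower bounds at the sources and the upper bounds at the sinks, and another obeys the upper bounds at the sources and the lower bounds at the sinks. The theorem states that some flow obeys all the bounds.

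**Lemma 12** *The graph $M$ has a weighting $x$ with $x_e\le2/K$ and $x(v)\le d_1$ everywhere, and with $x(v)=d_1$ on a set $Y$ of $(1-o(1))n$ vertices.*

**Proof.** Choose $\eta=o(1)$, with $\eta\ge d^{-1/10}$, such that $M$ has at least $(1-\eta^2)Dn/2$ edges. At most $\eta n$ vertices have degree below $(1-\eta)D$.

Put each vertex in a set $Q$ independently with probability $3\eta$. Call a vertex *bad* if it has more than $(1-\eta)D$ edges to $V(M)\setminus Q$. Edge multiplicities are at most 2, so by Hoeffding's inequality a vertex is bad with probability at most $\exp(-4\eta^2D)$.

Let $Y$ consist of the vertices outside $Q$ that have degree at least $(1-\eta)D$ and no bad neighbor. The expected size of its complement is at most $4\eta n+Dn\exp(-4\eta^2D)=o(n)$. Fix an outcome in which the complement is no larger than this. Every vertex of $M$ has at most $(1-\eta)D$ edges to $Y$.

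Make a source and a sink for every vertex. For each edge $uv$, introduce an arc from source $u$ to sink $v$ and an arc from source $v$ to sink $u$. Give every arc capacity $d_1/((1-\eta)D)\le2/K$. All upper bounds at sources and sinks are $d_1$. The lower bounds are $d_1$ on the copies of $Y$ and 0 elsewhere.

Let each source in $Y$ divide $d_1$ units equally among its arcs. This flow obeys the capacities, the lower bounds at the sources, and the upper bounds at the sinks. Its mirror image obeys the other two families of bounds. So some flow obeys all of them. Let $x_e$ be the average of that flow on the two arcs of $e$. □

Lemma 9 is too weak for a union bound over all $2^n$ vertex sets. The next lemma shows that far fewer sets are relevant. Its proof uses the fingerprint idea that underlies graph containers [KW82, Sa01].

**Lemma 13** *Let $x$ be as in Lemma 12 and let $\zeta=o(1)$. There are at most $e^{o(n)}$ sets $A\subseteq V(M)$ with $|A|\ge(1/2-\zeta)n$ and $x[A]\le8n$.*

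**Proof.** Let $F$ be the complement of such a set $A$. The total weight between $A$ and $F$ is $x(A)-2x[A]\ge(1/2-o(1))d_1n$, while $|F|\le(1/2+\zeta)n$. So all but $o(n)$ vertices of $F$ have weight at least $3d_1/4$ toward $A$. All but $O(n/d)$ vertices of $A$ have weight at most $d_1/4$ toward $A$.

Sample $Q\subseteq A$ by taking each vertex independently with probability $1/\sqrt d$. Let $F(Q)$ be the set of vertices whose weight toward $Q$ is at least $d_1/(2\sqrt d)$. Since $x_{vw}\le4/K\le1$, the weight from any vertex toward $Q$ has variance at most $\sqrt d$. By Chebyshev's inequality, the symmetric difference of $F$ and $F(Q)$ has expected size $o(n)$.

Thus, for some $Q$, both $Q$ and this symmetric difference have size $o(n)$. These two sets determine $A$, and there are $e^{o(n)}$ choices for them. □

### 4.3 The construction of the witness

**Theorem 14** *As $d\to\infty$, $\ r_d=2+(1+o(1))/d$.*

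**Proof.** The lower bound is Theorem 5. For the upper bound, fix $\varepsilon\in(0,1]$ and take $\delta,c$ from Lemma 9. It suffices to consider graphs with $\mu(G)\ge2\mu_d(G)>0$. Both parameters are additive over disjoint unions, so after taking disjoint copies of $G$ we may assume (6).

Take $M$, $n$, $x$ and $Y$ from Lemmas 11 and 12. Fix a subdivision of $M$ in $G$, and regard $V(M)$ as a subset of $V(G)$. Put $x(v)=0$ for $v\notin V(M)$.

*The random part.* Let $\mathcal A$ be the family of sets $A\subseteq V(M)$ with
$$|A|\ge n-k-n/d^2\qquad\text{and}\qquad x[A]\le8n.$$
Since $n=(2+o(1))k$, Lemma 13 gives $|\mathcal A|\le e^{o(n)}$. For large $d$, all these sets have size at least $n/3$, and $4/K\le\delta$. Apply Lemma 9 to each $M[A]$ that has enough weight, and take a union bound. We find an outcome $R$ of the $x$-random subgraph of $M$ that satisfies Lemma 8 and also
$$A\in\mathcal A\ \text{ and }\ \operatorname{cyc}(R[A])\le c|A|\quad\Longrightarrow\quad2x[A]<(1+\varepsilon)|A|. \tag{9}$$
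Let $R^*\subseteq G$ be the corresponding subdivision of $R$.

*The deterministic part.* Let $H$ be a maximal subgraph of $G-Y$, possibly empty, each of whose vertices satisfies $2\le\Delta_H(v)\le d_1-x(v)$. Define
$$Y^+=\{v\in V(G)\setminus Y:\ x(v)+\Delta_H(v)>d_1-2\}.$$
Every cycle of $G-(Y\cup Y^+)$ lies in $H$, since otherwise it could be added to $H$.

In $R^*\cup H$, a vertex outside $V(M)$ has degree at most $d_1+2$. By Lemma 8(a), all but $n/d^2$ vertices of $V(M)$ have degree at most $d_1+h$. By (2), $R^*\cup H$ has a feedback vertex set $F$ with
$$|F|\le k+n/d^2=k+O(k/d^2). \tag{10}$$
Then $F\cup Y\cup Y^+$ is a feedback vertex set of $G$. It remains to bound its size.

*The weight left outside $F$.* Put $A=V(M)\setminus F$. A vertex of $F\setminus V(M)$ lies on at most one subdivided edge of $R^*$, so
$$\operatorname{cyc}(R[A])\le|F\setminus V(M)|. \tag{11}$$
In particular, $R[A]$ has at most $2n$ edges. Lemma 8(b) and (10) show that $A\in\mathcal A$. By (1),
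$$d_1|Y\setminus F|\le x(A)\le d_1|F\cap V(M)|+16n .$$
As $|Y\setminus F|\ge|Y|-|F\cap V(M)|$ and $|Y|=(2+o(1))k$, this gives $|F\cap V(M)|\ge(1-o(1))k$. Together with (10), it follows that
$$|F\setminus V(M)|=o(k),\qquad|A|=(1+o(1))k,\qquad|Y\setminus F|=(1+o(1))k .$$
By (11), the hypothesis of (9) holds for large $d$. Hence $2x[A]\le(1+\varepsilon+o(1))k$.

*The final count.* All vertices of $H$ have degree at least 2 in $H$, so Lemma 1 implies
$$\sum_{v\in Y^+\setminus F}(\Delta_H(v)-2)\le\sum_{v\in F}\Delta_H(v).$$
Here the vertices of $Y^+$ outside $H$ only lower the left side. Add this inequality to (1). Every vertex has $x(v)+\Delta_H(v)\le d_1$, and the definitions of $Y$ and $Y^+$ give
$$d_1|Y\setminus F|+(d_1-4)|Y^+\setminus F|\ \le\ d_1|F|+(1+\varepsilon+o(1))k. \tag{12}$$
Both $|F|$ and $|Y\setminus F|$ equal $(1+o(1))k$, so (12) implies $|Y^+\setminus F|=o(k)$. Substituting this back into (12), we obtain
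$$|Y\setminus F|+|Y^+\setminus F|\le|F|+\frac{(1+\varepsilon+o(1))k}{d_1}.$$
Using (10) and $d_1=(1-o(1))d$, we conclude that
$$\mu(G)\le2|F|+\frac{(1+\varepsilon+o(1))k}{d_1}\le\Bigl(2+\frac{1+\varepsilon+o(1)}d\Bigr)k .$$
Since $\varepsilon$ was arbitrary, the theorem follows. □

## 5 Discussion

Write $r_d=2+a_d/(d-2)$. We have shown that $1\le a_d\le2$ for every $d\ge3$, that $a_3=2$, and that $a_d\to1$. Thus the bound obtained from a maximal subgraph is exact for the degree considered in [BaGNR98], and is not exact for large $d$. We have not determined $r_d$ for any fixed $d\ge4$. Our bounds give $5/2\le r_4\le3$.

The restriction to unweighted graphs is necessary. Take $m$ triangles that share one vertex. Give that vertex weight $m$ and all other vertices weight 1. A minimum feedback vertex set has weight $m$, whereas every subgraph of degree at most $d$ has one of weight at most $d/2$.

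Finally, Theorem 7 leaves a wide range for the number of edges needed to go below the factor 2. It would be interesting to know whether, for some fixed $\varepsilon>0$, every $n$-vertex graph has a witness of ratio $2-\varepsilon$ with $n^{1+o(1)}$ edges.

## References

[AB87] Aizenman M. and Barsky D.J., *Sharpness of the phase transition in percolation models*, Comm. Math. Phys., 108 (1987), 489–526.

[ABBMS19] Assadi S., Bateni M., Bernstein A., Mirrokni V., and Stein C., *Coresets meet EDCS: algorithms for matching and vertex cover on massive graphs*, Proc. SODA, 2019.

[AGK76] Ahlswede R., Gács P., and Körner J., *Bounds on conditional probabilities with applications in multi-user communication*, Z. Wahrsch. Verw. Gebiete, 34 (1976), 157–177.

[BaBF99] Bafna V., Berman P., and Fujito T., *A 2-approximation algorithm for the undirected feedback vertex set problem*, SIAM J. Discrete Math., 12 (1999), 289–297.

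[BaGNR98] Bar-Yehuda R., Geiger D., Naor J., and Roth R.M., *Approximation algorithms for the feedback vertex set problem with applications to constraint satisfaction and Bayesian inference*, SIAM J. Computing, 27 (1998), 942–959.

[BE76] Bollobás B. and Erdős P., *On a Ramsey–Turán type problem*, J. Combin. Theory Ser. B, 21 (1976), 166–168.

[BeG96] Becker A. and Geiger D., *Optimization of Pearl's method of conditioning and greedy-like approximation algorithms for the vertex feedback set problem*, Artificial Intelligence, 83 (1996), 167–188.

[CC15] Chekuri C. and Chuzhoy J., *Degree-3 treewidth sparsifiers*, Proc. SODA, 2015.

[DLPSXZ23] Dvořák Z., Lokshtanov D., Panolan F., Saurabh S., Xue J., and Zehavi M., *Efficient approximation for subgraph-hitting problems in sparse graphs and geometric intersection graphs*, arXiv:2304.13695, 2023.

[EP65] Erdős P. and Pósa L., *On independent circuits contained in a graph*, Canad. J. Math., 17 (1965), 347–352.

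[Er59] Erdős P., *Graph theory and probability*, Canad. J. Math., 11 (1959), 34–38.

[FF62] Ford L.R. and Fulkerson D.R., *Flows in Networks*, Princeton University Press, 1962.

[FR87] Frankl P. and Rödl V., *Forbidden intersections*, Trans. Amer. Math. Soc., 300 (1987), 259–286.

[KS14] Krivelevich M. and Samotij W., *Long paths and cycles in random subgraphs of H-free graphs*, Electron. J. Combin., 21 (2014); arXiv:1303.1066.

[KW82] Kleitman D.J. and Winston K.J., *On the number of graphs without 4-cycles*, Discrete Math., 41 (1982), 167–172.

[LC26] *Long cycles in random subgraphs under an average degree condition*, preprint, arXiv:2612.14648, 2026.

[Ma91] Maurey B., *Some deviation inequalities*, Geom. Funct. Anal., 1 (1991), 188–197.

[Ne15] Nelson P., *On the probability that a random subgraph contains a circuit*, arXiv:1502.05009, 2015.

[Sa01] Sapozhenko A.A., *On the number of independent sets in expanders*, Discrete Math. Appl., 11 (2001), 155–161.

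[Si67] Simonovits M., *A new proof and generalizations of a theorem of Erdős and Pósa on graphs without k+1 independent circuits*, Acta Math. Acad. Sci. Hungar., 18 (1967), 191–206.

[So18] Solomon S., *Local algorithms for bounded degree sparsifiers in sparse graphs*, Proc. ITCS, 2018; arXiv:2105.02084.

[Vo68] Voss H.J., *Some properties of graphs containing k independent circuits*, Proc. Colloq. Tihany, Academic Press, 1968, 321–334.
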